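# A Short Proof of Causal Identifiability in Mixtures of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are pooled from $k$ populations, the unobserved population label confounds every pair of variables. Mazaheri, Gordon, Rabani and Schulman showed that a causal graph of degree at most $\Delta$ is nevertheless generically identifiable up to Markov equivalence once it has on the order of $\Delta^3\log k$ vertices. We give a short proof that needs only on the order of $\Delta^2\log k$ vertices. One eigenvalue problem determines how the probabilities of two neighboring outcomes split among the populations. Since the space of outcomes is connected, this determines the whole mixture. We then turn the argument into an algorithm that meets the original bounds on running time and oracle calls.

## 1 INTRODUCTION

Constraint-based causal discovery reads a directed acyclic graph (DAG) off the conditional independencies of a distribution [Spirtes et al., 2000]. Mixing several populations generally destroys these independencies, even when all of the populations share one DAG.

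Mazaheri et al. [2026] proved that a sufficiently large and sparse DAG can still be recovered. Their proof learns most of the graph from the mixed distribution, locates the errors that may remain, and separates the populations near each suspect edge. We show that it is easier to separate the populations first. This can be done without learning anything about the graph, and what remains is ordinary causal discovery.

### 1.1 Problem Statement

Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG on $n$ variables, with in-degree plus out-degree at most $\Delta$ at every vertex. Each variable has a fixed finite alphabet containing $0$ and $1$. A **$k$-mixture on $\mathcal G$** is a joint distribution of $\mathbf V$ and a latent class $U\in\{1,\dots,k\}$ of the form

$$
p_u(\mathbf v):=\Pr(\mathbf v,u)=\pi_u\prod_{X\in\mathbf V}\theta_{u,X}\big(x\mid \mathbf{pa}(X)\big). \tag{1}
$$

Here $x$ and $\mathbf{pa}(X)$ are the values that $\mathbf v$ gives to $X$ and to its parents. The parameters are the weights $\pi_u$ and the conditional probability tables $\theta_{u,X}$. We observe only $p=\sum_u p_u$, and we seek the Markov equivalence class (MEC) of $\mathcal G$, that is, the set of DAGs with the same d-separations.

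**Assumptions.** We take $k\ge2$ and $\Delta\ge1$, since $k=1$ is the classical unconfounded problem and $\Delta=0$ allows only one graph. As in Mazaheri et al. [2026], $k$ is known and the mixture is **faithful**: $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C,U$ holds exactly when $\mathbf C$ d-separates $\mathbf A$ from $\mathbf B$ in $\mathcal G$.

A property is **generic** if it fails only on a set of parameters of Lebesgue measure zero. Generic parameters of a discrete Bayesian network are faithful to its DAG [Meek, 1995b]. Applied to $\mathcal G$ with $U$ added as a parent of every vertex, this shows that faithfulness of the mixture is generic.

### 1.2 Contributions

**Identifiability.** Theorem 1 shows that $p$ generically determines $p_1,\dots,p_k$ up to order, even though the graph is unknown. This has the following consequence.

**Corollary 1.** *Suppose that*

$$
n\ \ge\ 2(\Delta^2+1)\big(\lceil\lg k\rceil+1\big). \tag{2}
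$$

*Then $\mathcal G$ is generically identifiable up to its MEC. That is, for generic parameters, any DAG of degree at most $\Delta$ that carries a faithful $k$-mixture with the same observed distribution is Markov equivalent to $\mathcal G$.*

The theorem of Mazaheri et al. [2026] requires

$$
n\ \ge\ (\Delta^3+2\Delta)\lceil\lg(k+1)\rceil+2(\Delta^2+\Delta+1)\lceil\lg k\rceil+2\Delta^2+2\Delta^3,
$$

and their identifiability corollary raises $\lceil\lg k\rceil$ to $\lceil\lg(k+1)\rceil$. The last three terms alone exceed the right side of (2), so Corollary 1 contains their identifiability result. For $\Delta=k=2$, their corollary needs $76$ vertices and ours needs $20$.

**A Shorter Argument.** The proof consists of a greedy choice of two vertex sets, a diagonalization, and a genericity check on point masses. It needs no rank criterion for d-separation, no analysis of common descendants or false-positive edges, no removal of conditioning, and no appeal to Kruskal's theorem. It is complete at the end of Section 3.

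**Algorithm.** For binary variables, the original algorithm uses $n^{O(\Delta^2\log k)}$ nonnegative rank tests. It is stated to make $O(k|\mathbf E|2^{\Delta^2})$ calls to an oracle for $k$-MixProd, the problem of decomposing a mixture of $k$ product distributions. Theorem 2 stays within both the running time and the number of calls. It uses $n^{O(\log k)}$ ordinary rank tests and fewer than $2^{\Delta+1}$ calls.

### 1.3 Related Works

**Mixtures of Products.** Lemma 2 is the classical diagonalization argument attributed to Jennrich [Harshman, 1970; Leurgans et al., 1993], and we include its proof. Allman et al. [2009] obtain generic identifiability by grouping about $\lg k$ binary variables into one and checking a rank condition at a single parameter value. We use both ideas. Bowers and Culpepper [2022] extend that approach to pooled groups of dependent variables, and they also check rank on point masses.

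**Mixtures of Graphical Models.** Anandkumar et al. [2012] learn the undirected graph of a large-alphabet mixture by rank tests. They then align spectral decompositions using a variable that is isolated in the graph. Our algorithm follows this plan but does not need an isolated variable. Gordon et al. [2023] identify mixtures on a *known* DAG by conditioning on Markov boundaries and aligning the resulting $k$-MixProd instances.

**Unknown DAGs.** The closest work is Mazaheri et al. [2026], whose proof is the only earlier one we know. From it we take rank tests on groups of variables and alignment along assignments at Hamming distance one. Our change is to work with *complete* assignments, in the union of the moral graphs of two competing models. The probabilities $p_u(\mathbf v)$ then serve as their own class labels, and uniqueness follows before either graph is learned.

## 2 PRELIMINARIES

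**Notation.** Bold capitals are sets of variables, and lowercase letters are their assignments. The symbols $\mathbf v,\mathbf v'$ denote assignments to all of $\mathbf V$, and $\mathbf 0$ is the all-zero assignment. We write $r=\lceil\lg k\rceil$ and assume (2) throughout.

In an undirected graph, $N[\mathbf A]$ consists of $\mathbf A$ and its neighbors. Two sets are **apart** if they are disjoint and no edge joins them.

**Moral Graphs.** The moral graph $\mathcal G^{m}$ joins two variables when they occur in a common factor of (1). A vertex with $i$ parents and $j$ children has at most $i+j\Delta\le\Delta^2$ neighbors in $\mathcal G^m$, because each child contributes itself and at most $\Delta-1$ other parents.

**Outline of Proof.** Given two assignments that differ in one variable, we place their probabilities in two matrices to which each class contributes a rank-one term. These terms are unique up to a permutation of the classes. We then show that the permutation cannot change from one assignment to the next.

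## 3 IDENTIFIABILITY

### 3.1 Probability Matrices

**Definition 1.** Let $f$ be a function of complete assignments, and let $\mathbf A,\mathbf B$ be disjoint. The matrix $f[\mathbf A,\mathbf B;\mathbf v]$ has as its $(\mathbf a,\mathbf b)$ entry the value of $f$ at $\mathbf v$ overwritten by $\mathbf a$ and $\mathbf b$. In particular, one of its entries is $f(\mathbf v)$.

The factorization (1) gives two properties, which hold for all parameter values.

- **(P1)** If $\mathbf A$ and $\mathbf B$ are apart in $\mathcal G^m$, then $p_u[\mathbf A,\mathbf B;\mathbf v]$ has rank at most one. Indeed, no factor depends on both the row and the column.
- **(P2)** If $\{X\}$ is apart from $\mathbf A\cup\mathbf B$ in $\mathcal G^m$, and $\mathbf v'$ differs from $\mathbf v$ only at $X$, then $p_u[\mathbf A,\mathbf B;\mathbf v]$ and $p_u[\mathbf A,\mathbf B;\mathbf v']$ are scalar multiples of a common matrix. Indeed, the factors involving $X$ depend on neither the row nor the column.

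**Lemma 1 (Probes).** *In any undirected graph on $\mathbf V$ of degree at most $2\Delta^2$, every vertex $X$ has **probes**: sets $\mathbf A,\mathbf B$ of size $r$ such that $\{X\},\mathbf A,\mathbf B$ are pairwise apart.*

*Proof.* Choose $\mathbf A$ outside $N[X]$, and then $\mathbf B$ outside $N[\mathbf A\cup\{X\}]$. Each step excludes at most $(r+1)(2\Delta^2+1)$ vertices, which by (2) leaves more than $r$. ∎

### 3.2 Splitting a Pair of Matrices

**Lemma 2 (Splitting).** *Let*

$$
M=\sum_{u=1}^k R_u,\qquad M'=\sum_{u=1}^k\lambda_uR_u,
$$

*where $M$ has rank $k$, each $R_u$ has rank one, and the $\lambda_u$ are distinct. Any other expression of $(M,M')$ in this form, with $k$ rank-one matrices and arbitrary scalars, is a reordering of this one. Moreover, $LM=M'$ has a solution $L$, and every solution satisfies*

$$
R_u=\Bigg(\prod_{w\ne u}\frac{L-\lambda_wI}{\lambda_u-\lambda_w}\Bigg)M. \tag{3}
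$$

*Proof.* Write $M=FK^\top$ and $M'=F\Lambda K^\top$, where $\Lambda=\operatorname{diag}(\lambda_u)$ and $R_u$ is the outer product of the $u$th columns of $F$ and $K$. Since $M$ has rank $k$, the matrix $F$ has a left inverse $F^+$ and $K^\top$ has a right inverse. Thus $L=F\Lambda F^+$ is a solution, and every solution satisfies $LF=F\Lambda$.

Fix a solution $L$. The columns of $F$ form a basis of the column space of $M$, so the $\lambda_u$ are the eigenvalues of $L$ on that space, counted with multiplicity. We have not yet used distinctness, so any second expression has the same scalars up to order.

Finally, $LR_w=\lambda_wR_w$ for every $w$. The product in (3) therefore fixes $R_u$ and annihilates the other summands of $M$. Hence (3) holds for both expressions, and their summands agree. ∎

**Lemma 3 (Genericity).** *For generic parameters, every $p_u(\mathbf v)$ is positive, and for all $\mathbf v\neq\mathbf v'$:*

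*(a) $p[\mathbf A,\mathbf B;\mathbf v]$ has rank at least $k$ for all disjoint $\mathbf A,\mathbf B$ of size $r$;*

*(b) the $k$ numbers $p_u(\mathbf v)$ are distinct;*

*(c) the $k$ ratios $p_u(\mathbf v')/p_u(\mathbf v)$ are distinct.*

*Proof.* The parameter space is a product of simplices, and positivity holds in its interior. The other conditions ask that finitely many polynomials in the parameters be nonzero. The zero set of a nonzero polynomial has measure zero, so it suffices to find, for each polynomial, one parameter value where it does not vanish. That value may lie on the boundary. We use equal weights and make each class a point mass, which (1) permits on any DAG.

For (a), put the $k$ masses on entries in distinct rows and distinct columns, which is possible because $2^r\ge k$. This gives a nonzero $k\times k$ minor. For (b) and (c), given $u\ne w$, put class $u$ at $\mathbf v$ and class $w$ at $\mathbf v'$. Then both $p_u(\mathbf v)-p_w(\mathbf v)$ and $p_u(\mathbf v)p_w(\mathbf v')-p_u(\mathbf v')p_w(\mathbf v)$ are nonzero. ∎

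### 3.3 Uniqueness of the Mixture

**Theorem 1.** *Assume (2), and let $(p_u)$ be a $k$-mixture on $\mathcal G$ with the generic properties of Lemma 3. Let $(q_u)$ be any $k$-mixture on any DAG $\mathcal H$ on $\mathbf V$ of degree at most $\Delta$. If $\sum_uq_u=\sum_up_u$, then after relabeling the classes, $q_u=p_u$ for all $u$.*

*Proof.* Let $\mathbf v,\mathbf v'$ differ in exactly one variable $X$. The graph $\mathcal G^m\cup\mathcal H^m$ has degree at most $2\Delta^2$, so $X$ has probes $\mathbf A,\mathbf B$ in it. Put

$$
M=p[\mathbf A,\mathbf B;\mathbf v],\qquad M'=p[\mathbf A,\mathbf B;\mathbf v'].
$$

By (P1), each of the two mixtures writes $M$ as a sum of $k$ matrices of rank at most one. By (a), $M$ has rank $k$, so none of these summands is zero. By (P2), each summand of $M'$ is then a multiple of the corresponding summand of $M$. For the first mixture the multipliers are $p_u(\mathbf v')/p_u(\mathbf v)$, which are distinct by (c).

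Lemma 2 shows that the two mixtures give the same pairs of summands. Reading off the entries at $\mathbf v$ and $\mathbf v'$, we get an equality of multisets,

$$
\big\{(p_u(\mathbf v),\,p_u(\mathbf v'))\big\}_{u=1}^k=\big\{(q_u(\mathbf v),\,q_u(\mathbf v'))\big\}_{u=1}^k. \tag{4}
$$

In particular, we can relabel so that $q_u(\mathbf 0)=p_u(\mathbf 0)$ for all $u$. By (b), a pair in (4) is determined by its first coordinate. So if $q_u(\mathbf v)=p_u(\mathbf v)$ for all $u$, the same holds at $\mathbf v'$. Every assignment can be reached from $\mathbf 0$ by changing one variable at a time, and hence $q_u=p_u$ everywhere. ∎

*Proof of Corollary 1.* By Theorem 1, the two mixtures give the same distribution of $(\mathbf V,U)$, up to the names of the classes. They therefore have the same conditional independencies given $U$. Both are faithful, so their DAGs have the same d-separations. ∎

## 4 ALGORITHM

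We now make the argument constructive. As in Mazaheri et al. [2026], the input is $k$ and the exact observed distribution, whose marginals we may query. The algorithm does not need to know $\Delta$. It is correct for all finite alphabets, and we count its costs for binary ones.

### 4.1 Phase I: The Moral Graph

To choose probes, we first learn $\mathcal G^m$.

**Lemma 4 (Rank Test).** *For generic parameters, disjoint sets $\mathbf A,\mathbf B$ of size $r+1$ are apart in $\mathcal G^m$ if and only if $p[\mathbf A,\mathbf B;\mathbf 0]$ has rank at most $k$.*

The proof is another check at one parameter value, and appears in Appendix A.

Begin with the complete graph. For every pair $\mathbf A,\mathbf B$ that passes this test, delete all edges between the two sets. No edge of $\mathcal G^m$ is deleted. Conversely, if $X,Y$ are nonadjacent in $\mathcal G^m$, choose $\mathbf A\ni X$ outside $N[Y]$, and then $\mathbf B\ni Y$ outside $N[\mathbf A]$. Each choice excludes at most $(r+1)(\Delta^2+1)\le n-(r+1)$ vertices, so such sets exist, and they delete the edge $XY$. Thus at most $n^{2r+2}$ tests recover $\mathcal G^m$ exactly.

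### 4.2 Phase II: Within-Class Marginals

Let $X$ have minimum degree in $\mathcal G^m$. This degree is at most $\Delta$, because the only moral neighbors of a sink are its parents. Let $\lambda_u(\mathbf v)$ be the ratio of the values of $p_u$ at $\mathbf v$ with $X$ set to $1$ and to $0$. By (1), it depends only on the values of the neighbors of $X$.

With probes chosen in $\mathcal G^m$, Lemma 2 computes each multiset (4) from one eigenvalue problem. Do this along a spanning tree of the single-variable changes among the assignments that are zero outside $N[X]$. Match the classes at each shared assignment using Lemma 3(b). After fewer than $2^{\Delta+1}$ steps, we know every $p_u$ on these assignments under one labeling, and so we know the functions $\lambda_u$.

Each step decomposes the conditional distribution of one variable and its two probes, which is a $k$-MixProd instance. No further instances are needed.

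**Lemma 5.** *Under the conditions of Lemma 3, given $\mathcal G^m$ and the functions $\lambda_u$, we can compute $\Pr(\mathbf T,U)$ for any $\mathbf T\subseteq\mathbf V$ using $2^{|\mathbf T|}k^{O(\Delta^2)}$ queries and arithmetic operations.*

*Proof.* Take probes $\mathbf A,\mathbf B$ for $X$ in $\mathcal G^m$. Set $\mathbf S=\mathbf A\cup\mathbf B\cup\{X\}$ and $\mathbf Z=(\mathbf T\cup N[\mathbf S])\setminus\mathbf S$. Fix $\mathbf z$, and extend it by zeros to a complete assignment $\mathbf v$.

Every factor of (1) that involves $\mathbf S$ has all its variables in $\mathbf S\cup\mathbf Z$, so it can be taken out of the sum over the remaining variables. Hence

$$
\Pr(\mathbf s,\mathbf z,u)=c_u\,p_u(\mathbf s,\mathbf z,\mathbf 0),
$$

where $c_u>0$ does not depend on $\mathbf s$. With $R_u=c_u\,p_u[\mathbf A,\mathbf B;\mathbf v]$, we obtain the observable matrices

$$
\big(\Pr(\mathbf a,\mathbf b,X{=}0,\mathbf z)\big)_{\mathbf a,\mathbf b}=\sum_uR_u,\qquad
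\big(\Pr(\mathbf a,\mathbf b,X{=}1,\mathbf z)\big)_{\mathbf a,\mathbf b}=\sum_u\lambda_u(\mathbf v)R_u.
$$

The first has rank $k$ by Lemma 3(a), since the $c_u$ only rescale the columns of $F$ in the factorization $p[\mathbf A,\mathbf B;\mathbf v]=FK^\top$. The scalars $\lambda_u(\mathbf v)$ are distinct, known, and already labeled. Formula (3) therefore gives each $R_u$, and with it every $\Pr(\mathbf s,\mathbf z,u)$.

Repeat this for the at most $2^{|\mathbf T|+(2r+1)\Delta^2}$ values of $\mathbf z$, each at cost polynomial in $k$, and sum out the variables outside $\mathbf T$. ∎

### 4.3 Phase III: The Equivalence Class

Given a d-separation oracle for a DAG of degree at most $\Delta$, the PC algorithm returns its MEC in $n^{O(\Delta)}$ steps, conditioning on at most $\Delta$ variables in each query [Spirtes et al., 2000; Meek, 1995a]. By faithfulness, Lemma 5 with $|\mathbf T|\le\Delta+2$ answers each query. This proves the following.

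**Theorem 2.** *Under (2), Phases I–III return the MEC of $\mathcal G$ for generic parameters. For binary variables, they use $n^{O(\log k)}$ rank tests on matrices with fewer than $4k$ rows and columns, fewer than $2^{\Delta+1}$ instances of $k$-MixProd, and $n^{O(\Delta)}k^{O(\Delta^2)}$ further operations.*

Since $k^{\Delta^2}\le n^{\Delta^2\lg k}$, all work outside $k$-MixProd takes time $n^{O(\Delta^2\log k)}$. If Phase I finds no edges we stop there, so the number of $k$-MixProd calls is always $O(k|\mathbf E|2^{\Delta^2})$. These are the bounds stated by Mazaheri et al. [2026].

## 5 DISCUSSION

Much of the work in the original proof comes from colliders. The conditioning that makes the mixture decomposable can also open a path between the two variables whose adjacency is in question. Our proof of identifiability avoids this conflict because it asks no question about adjacency until the whole mixture is determined.

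Like the original guarantees, ours concern exact probabilities. Our algorithm queries complete assignments, whose probabilities are hard to estimate when $n$ is large. We make no finite-sample claim, and the smaller conditioning sets and statistical rank test of Mazaheri et al. [2026] may be preferable on data. We also do not claim that (2) is necessary.

## A Deferred Proof

### A.1 Proof of Lemma 4

If $\mathbf A$ and $\mathbf B$ are apart, then (P1) bounds the rank by $k$. Otherwise, some $X\in\mathbf A$ and $Y\in\mathbf B$ occur together in the factor of a variable $W$, so each of them is $W$ or a parent of $W$. As in Lemma 3, it suffices to make one $(k+1)\times(k+1)$ minor nonzero at one parameter value.

In class $1$, make every conditional distribution uniform, except that $W=1$ with certainty when all of its parents are $0$. Consider the four assignments with $X,Y\in\{0,1\}$ and all other variables equal to $0$. Within class $1$, the all-zero assignment has probability zero. The other three have positive probability, because in each of them $W$ or one of its parents equals $1$. These four probabilities thus form a $2\times2$ block with determinant $\delta\ne0$.

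Since $2^{r+1}\ge k+1$, we can extend the rows and columns of this block to a $(k+1)\times(k+1)$ submatrix of $p[\mathbf A,\mathbf B;\mathbf 0]$. Make classes $2,\dots,k$ point masses on its $k-1$ new diagonal entries. Its determinant is then a homogeneous polynomial in the weights, in which $\pi_1^2\pi_2\cdots\pi_k$ has coefficient $\delta$. It is therefore nonzero for some positive weights, and by homogeneity these may be scaled to sum to one. ∎
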